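\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{PSC-TR: Posterior Subspace Completion and the Value of a Prior
in Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic model in $n$ variables has about $n^2/2$ coefficients, and
derivative-free solvers use prior information to manage with far fewer
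function values. We determine how many values such information saves. Let an
arbitrary prior give mass $e^{-K}$ to the spectral-norm ball of radius $\delta$
around the true Hessian. We introduce PSC (Posterior Subspace Completion),
which recovers the Hessian to spectral accuracy $O(\delta\sqrt{\log n})$ from
$\Ot(n+K)$ function values, without knowing $K$. Conversely, every stable way
of building a quadratic model is matched, up to logarithmic factors, by PSC
with a suitable prior. Sample sets fixed before the values are seen can need
nearly $n^2$ points where PSC needs $\Ot(n)$. The resulting trust-region
method, PSC-TR, takes $O(\varepsilon^{-3/2})$ iterations with no accuracy
assumption on the prior. A variant minimizes an ill-conditioned convex function
with $(n+K)n^{o(1)}$ values, up to logarithmic factors, whenever some unknown
constant-quality preconditioner can be described in $K$ bits. The proofs rest
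on one principle: after $\Ot(t)$ Hessian--vector products, the remaining error
can be confined to an explicit subspace of dimension about $K/t$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative-free optimization (DFO), the problem
\begin{equation}
  \min_{x\in\R^n} f(x)
\end{equation}
is to be solved from values of $f$ alone, and a method is judged by the number
of values it uses. Model-based methods spend these values on local quadratic
models \cite{CSV}. The gradient of a model costs $O(n)$ values. Its Hessian,
which corrects ill-conditioning and exposes negative curvature, costs about
$n^2/2$ values when nothing is known about it. This paper determines its cost
when something is known.

\subsection{Prior information in underdetermined models}

Powell's NEWUOA \cite{Powell} interpolates at about $2n+1$ points and takes the
missing curvature from the previous model. Hu, Xie, Yuan and Zhang \cite{BUP}
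recently recast this choice in Bayesian terms. Their method, BUP-TR, selects the
interpolant that is most probable under a Gaussian prior, and their experiments
show that a good prior helps. Their analysis assumes that the prior mean is
already accurate at the scale of the trust region. It yields first-order model
accuracy and an $O(\varepsilon^{-2})$ bound, both of which linear models also
attain. The question behind the method therefore remains: \emph{given a prior,
how many function values does an accurate quadratic model require?}

Accuracy here has to mean the spectral norm, which governs Newton and
trust-region steps, or the semidefinite order, which governs preconditioning.
The prior should be judged in the same sense. A matrix within $\delta$ of the
Hessian in spectral norm may be wrong in every entry and lie $\delta\sqrt n$
away in Frobenius norm. For example, the Hessians for which a given sparse
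matrix is a good preconditioner still have $n(n+1)/2$ free parameters.

\subsection{The description length of a Hessian}

We allow the prior $\pi$ to be any probability distribution on symmetric
matrices. The \emph{description length} of $A$ at resolution $\delta$ is
\begin{equation}\label{eq:K}
  K_\pi(A,\delta):=-\log\pi\{B:\|B-A\|\le\delta\}.
\end{equation}
If $\pi$ is uniform on a finite family that contains a $\delta$-approximation
of $A$, this is at most the logarithm of the size of the family. Mixing several
priors adds only the logarithm of their number, so the right structure need not
be guessed in advance.

The obvious way to use $\pi$ is to propose a matrix, find a direction in which
it is wrong by the power method, and discard the candidates refuted by that
direction. A round costs about $n$ values and may yield only one bit. This
leads to $nK$ values in all. For most structures of interest $K$ is at least of
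order $n$, and then nothing is saved. We show that the product $nK$ can be
replaced by the sum $n+K$, for every prior.

\subsection{Posterior covariance and geometry management}

A Hessian--vector product inside a subspace of dimension $m$ costs $O(m)$
values. To reach $n+K$, we must stop sampling in $m$ dimensions once a product
yields much less than $m$ bits. We prove that a smaller subspace is then always
available. After $\Ot(1+K/d)$ products, a posterior mean is accurate outside a
subspace of dimension $d$, and this subspace can be read from the posterior
covariance of the predicted products. Taking $d=m/2$ halves the dimension of
the unresolved problem at a cost of $\Ot(m+K)$ values. Thus the posterior
determines the sampling geometry as well as the model.

\subsection{The PSC-TR method}

PSC repeats this reduction along a chain
$\R^n=E_0\supseteq E_1\supseteq\dots\supseteq E_L=\{0\}$ and assembles the
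Hessian from the pieces. PSC-TR calls it at every iteration of a trust-region
method. As in \cite{BUP}, the prior may be rebuilt at each iteration from the
history of the run. A poor prior raises the cost of a model, up to $O(n^2)$,
but does not weaken its accuracy guarantee.

Our results concern evaluation complexity. Function values are exact, and
arithmetic, including integration against the prior, is not charged. For a
general prior that arithmetic may be exponential in $K$.

\subsection{Related work}

Savings in model construction are known for particular structures. Powell and
Toint \cite{PT} treat a known sparsity pattern. Bandeira, Scheinberg and Vicente
\cite{BSV} obtain fully quadratic models from $\Ot(n+s)$ random points when the
Hessian has $s$ nonzeros in unknown positions. Complexity bounds for
Powell-type methods without structure are given in \cite{CSS}. For a Lipschitz
Hessian, Adil, Bullins, Sidford and Zhang \cite{ABSZ} find an
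$\varepsilon$-stationary point with $\Ot(n+n^{1/3}\varepsilon^{-3/2})$
gradients, which corresponds to $\Ot(n^2+n^{4/3}\varepsilon^{-3/2})$ values.

The closest result for arbitrary structure is due to Amsel et al.\
\cite{Amsel}. They approximate a matrix in \emph{Frobenius} norm from a family
of size $e^K$ using $\Ot(\sqrt K)$ matrix--vector products, and show that this
number is nearly optimal. In that norm, $O(K)$ random scalar measurements also
suffice. These guarantees can lose a factor $\sqrt n$ in spectral norm, and
$\sqrt K$ full products cost $n\sqrt K$ values. Jambulapati et al.\ \cite{JLM}
recover preconditioners from the cone generated by a given dictionary of
semidefinite matrices. We take from them the combination of matrix
multiplicative weights \cite{TRW,AK} with a homotopy in a diagonal shift. We
know of no earlier bound of order $n+K$ for arbitrary families, in spectral
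norm or in the semidefinite order.

The use of Stein's identity to measure the overfitting of exponential weights
is due to Leung and Barron \cite{LB}; see also \cite{DT}. Here the overfitting
term is kept as a matrix, bounded by a proximal step, and used to select the
next subspace. The assembly of the preconditioner follows the theory of
subspace correction \cite{Xu}. The lower bounds use the channel-capacity
argument of sparse recovery \cite{PW} and the spiked matrices used in
sketching lower bounds \cite{LW}.

\subsection{Contributions and organization}

\begin{itemize}
\item \emph{Localization of the error.} For any prior, $\Ot(1+K/d)$ products
give a model that is accurate outside a known subspace of dimension $d$
(Proposition~\ref{prop:major} and Lemma~\ref{lem:add}).
\item \emph{Models at an additive cost.} An accurate Hessian is obtained from
$\Ot(n+K)$ values (Theorem~\ref{thm:model}). A preconditioner is obtained from
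$\Ot((n+K)n^{o(1)})$ values (Theorem~\ref{thm:precond}).
\item \emph{Evaluation complexity.} The cost of PSC-TR is, up to logarithmic
factors, $n\varepsilon^{-3/2}$ plus the total description length of the
Hessians it meets (Theorem~\ref{thm:tr}). In the convex case, the existence of a
preconditioner with a short description suffices (Theorem~\ref{thm:convex}).
\item \emph{Optimality.} No stable model-building procedure does substantially
better than PSC with some prior (Theorem~\ref{thm:converse}), and the sample
points must depend on the observed values (Theorem~\ref{thm:nonadaptive}).
\end{itemize}

Section~\ref{sec:prelim} fixes the measurement model.
Section~\ref{sec:psc} develops the method, and Section~\ref{sec:complexity}
states its guarantees. Section~\ref{sec:lower} gives lower bounds and examples.
The longer proofs are in the appendices.

\section{Curvature Measurement Preliminaries}\label{sec:prelim}

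\paragraph{Notation.}
We assume $n\ge2$ and write $\Sym^n$ for the symmetric $n\times n$ matrices,
with inner product $\ip XY=\tr(XY)$. Vectors carry the Euclidean norm and
matrices the spectral norm. For a subspace $V$, ``$X\preceq Y$ on $V$'' means
$v^\top Xv\le v^\top Yv$ for all $v\in V$. If $P$ is the orthogonal projector
onto $V$, the \emph{compression} of $X$ to $V$ is $PXP$, regarded as an operator
on $V$. For $X\succ0$, let $X_V^+$ be the inverse of this compression, extended
by zero on $V^\perp$. Then
\begin{equation}\label{eq:plus}
  x^\top X_V^+x=\max_{v\in V}\,(2x^\top v-v^\top Xv).
\end{equation}
Hence $X_V^+$ decreases in $X$ and increases in $V$. The matrix $X^{-1}-X_V^+$
is positive semidefinite and vanishes on $XV$, so its rank is at most the
codimension of $V$.

The letters $c,C$ denote positive absolute constants. The symbol $\Ot$ hides
fixed powers of logarithms of the parameters in a statement, including the
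inverse failure probability $1/p$.

\subsection{Evaluation accounting}

Let $A=\nabla^2f(x)$, where $\nabla^2f$ is $L_H$-Lipschitz. For unit vectors
$u,v$,
\[
 \frac{f(x+hu+hv)-f(x+hu)-f(x+hv)+f(x)}{h^2}
 =\int_0^1\!\!\int_0^1u^\top\nabla^2f(x+ahu+bhv)\,v\,da\,db,
\]
and the right side is within $L_Hh$ of $u^\top Av$. A \emph{query} is the
computation of $u^\top Av$ to a prescribed positive tolerance. It costs four
function values, whatever the tolerance. A \emph{product} is a matrix--vector
multiplication to a prescribed tolerance. A product with the compression of
$A$ to a known $m$-dimensional subspace costs $m$ queries. The same holds after
adding a known matrix to $A$ or making a known linear change of variables.

\subsection{Standard inequalities}

We use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$, the
Azuma--Hoeffding inequality, and two Gaussian facts; see \cite{Ver} for
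background. Stein's identity states that
$\E[y^\top v(y)]=\E\ip{\Sigma}{\nabla v(y)}$ when $y\sim N(0,\Sigma)$ and $v$ is
smooth and Lipschitz. Bernstein's inequality states that, for $Y\succeq0$ with
$\tr Y=1$ and independent standard Gaussian vectors $g_i$,
\begin{equation}\label{eq:bern}
 \Pr\Bigl\{\Bigl|\frac1N\sum_{i=1}^Ng_i^\top Yg_i-1\Bigr|>u\Bigr\}
 \le2e^{-cN\min\{u,u^2\}}.
\end{equation}

\section{Posterior Subspace Completion in PSC-TR}\label{sec:psc}

The basic task is one-sided. An unknown $m\times m$ matrix $A$ and a random
matrix $U$ with known law $\pi$ satisfy, for some $K\ge1$,
\begin{equation}\label{eq:promise}
  0\preceq A\preceq I,\qquad 0\preceq U\preceq I,\qquad
  \pi\{U\succeq A\}\ge e^{-K}.
\end{equation}
We seek a reweighting of $\pi$ whose mean nearly dominates $A$. The later
constructions apply this task to matrices built from the Hessian.

\subsection{The posterior and its correction matrix}\label{subsec:post}

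Fix $\beta,\lambda>0$ and an integer $t\ge1$. Bold letters denote block-diagonal
copies acting on $(\R^m)^t$, such as $\mathbf U=I_t\otimes U$. For
$z\in(\R^m)^t$, define
\[
 \Phi(z)=\frac1\beta\log\E_\pi\exp\Bigl(\frac\beta2z^\top\mathbf Uz\Bigr),
 \qquad
 \frac{d\rho_z}{d\pi}=\exp\Bigl(\frac\beta2z^\top\mathbf Uz-\beta\Phi(z)\Bigr).
\]
The posterior $\rho_z$ favors matrices that are large on the blocks of $z$. With
$\bar U=\E_{\rho_z}U$, differentiation gives
\[
 \nabla\Phi(z)=\bar{\mathbf U}z,\qquad
 \nabla^2\Phi(z)=\bar{\mathbf U}+\Xi,\qquad
 \Xi:=\beta\operatorname{Cov}_{\rho_z}(\mathbf Uz).
\]
In particular, $\Phi$ is smooth and convex.

Given samples $y=(y_1,\dots,y_t)$, we evaluate the posterior at the proximal
point
\begin{equation}\label{eq:prox}
 z(y)=\arg\min_z\Bigl\{\Phi(z)+\frac1{2\lambda}\|z-y\|^2\Bigr\}.
\end{equation}
Let $\psi(x)=x/(1+\lambda x)$. The \emph{correction matrix} $J\in\Sym^m$ is the
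average of the $t$ diagonal blocks of
\begin{equation}\label{eq:J}
 \psi(\bar{\mathbf U}+\Xi)-\psi(\bar{\mathbf U}),
\end{equation}
evaluated at $z(y)$. Both $\bar U$ and $J$ are computed from $y$ and $\pi$ alone.

The mean $\bar U$ may fit the samples and still be too small on the distribution
that produced them. The next lemma shows that $J$ makes up the difference,
although its trace is bounded independently of $m$.

\begin{lemma}[Correction for overfitting]\label{lem:stein}
Under \eqref{eq:promise}, for every $y$,
\[
 0\preceq J\preceq\lambda^{-1}I,\qquad \tr J\le\beta\|y\|^2/t.
\]
If $y_1,\dots,y_t$ are independent $N(0,Y)$ vectors, where $Y\succeq0$ is
arbitrary, then
\begin{equation}\label{eq:stein}
 \E\ip Y{A-\bar U-J}\le\lambda\tr Y+\frac{2K}{\beta t}.
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition in \eqref{eq:prox} is
$y=z+\lambda\nabla\Phi(z)=(I+\lambda\bar{\mathbf U})z$, so $\|z\|\le\|y\|$.
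The function $\psi(x)=\lambda^{-1}(1-(1+\lambda x)^{-1})$ is operator monotone
on $[0,\infty)$ and takes values in $[0,1/\lambda)$. The matrix \eqref{eq:J}
therefore lies between $0$ and $I/\lambda$. Each ordered eigenvalue increases
when $\Xi$ is added, and $\psi$ is $1$-Lipschitz. Hence the trace of
\eqref{eq:J} is at most $\tr\Xi\le\beta\|z\|^2$. Averaging the diagonal blocks
proves the bounds on $J$.

Put $v(y)=(y-z(y))/\lambda=\bar{\mathbf U}z(y)$. By the inverse function
theorem, $v$ is smooth and
\[
 \nabla v=\lambda^{-1}\bigl(I-(I+\lambda\nabla^2\Phi)^{-1}\bigr)
 =\psi(\bar{\mathbf U}+\Xi).
\]
Stein's identity and $\psi(\bar U)\preceq\bar U$ give
\begin{equation}\label{eq:up}
 \E[y^\top v(y)]=t\,\E\ip Y{\psi(\bar U)+J}\le t\,\E\ip Y{\bar U+J}.
\end{equation}

The relative entropy of $\rho_z$ with respect to $\pi$ equals
$\frac\beta2z^\top\bar{\mathbf U}z-\beta\Phi(z)$ and is nonnegative. Restricting
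the integral that defines $\Phi$ to $\{U\succeq A\}$, we obtain
\[
 z^\top\bar{\mathbf U}z\ge2\Phi(z)\ge z^\top\mathbf Az-2K/\beta.
\]
The minimum of $z^\top\mathbf Az+\|y-z\|^2/\lambda$ over $z$ is
$y^\top\psi(\mathbf A)y$, and $\psi(A)\succeq A-\lambda I$. Consequently,
\[
 y^\top v(y)=z^\top\bar{\mathbf U}z+\frac{\|y-z\|^2}\lambda
 \ge y^\top\mathbf Ay-\lambda\|y\|^2-\frac{2K}\beta.
\]
Taking expectations and comparing with \eqref{eq:up} proves \eqref{eq:stein}.
\end{proof}

\subsection{Constructing a majorant outside a subspace}

Lemma~\ref{lem:stein} controls the error on average over one distribution of
directions. Algorithm~\ref{alg:major} applies it repeatedly, each time with a
distribution that emphasizes the directions where the error is still large.
The bound $J\preceq I/\lambda$, which is the purpose of the proximal step, keeps
the number of rounds logarithmic in $m$.

The inputs are a tolerance $\tau\in(0,1]$, a real number $d>0$ and a failure
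probability $p\in(0,1)$. For a sufficiently large absolute constant $C_1$, set
\begin{equation}\label{eq:param}
\begin{gathered}
 \ell=C_1\log\frac{2m(1+K/d)}{\tau p},\qquad
 \lambda=\frac\tau{20},\qquad \eta=\frac{\lambda^3}4,\\
 S=\Bigl\lceil\frac{8\ell}{\lambda^4}\Bigr\rceil,\qquad
 t=\Bigl\lceil\frac{K\ell}{\lambda^2d}\Bigr\rceil,\qquad
 \beta=\frac K{\lambda t}.
\end{gathered}
\end{equation}
All vectors $g,g_i,w_i$ below are fresh standard Gaussian vectors. The matrix
$X_s$ is accessed only through products, and its exponential is applied by a
Taylor polynomial.

\begin{algorithm}[ht]
\caption{\textsc{Majorize}}\label{alg:major}
\begin{algorithmic}[1]
\For{$s=1,\dots,S$}
 \State Let $X_s=\eta\sum_{r<s}(A-\bar U_r-J_r)$.
 \State Let $\widehat Z_s$ be the mean of $\lceil\ell\rceil$ samples of
   $\|e^{X_s/2}g\|^2$.
 \State Set $y_i=\widehat Z_s^{-1/2}e^{X_s/2}g_i+\lambda m^{-1/2}w_i$ for
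   $i=1,\dots,t$.
 \State Compute $\rho_s=\rho_{z(y)}$, its mean $\bar U_s$, and the correction
   matrix $J_s$.
\EndFor
\State Let $W$ be spanned by the top $\min\{\lfloor d\rfloor,m\}$ eigenvectors of
  $\bar J=S^{-1}\sum_sJ_s$.
\State \Return $\rho=S^{-1}\sum_s\rho_s$ and $W$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Majorant outside a subspace]\label{prop:major}
Algorithm~\ref{alg:major} uses $O(\tau^{-8}\ell^3(1+K/d))$ products with $A$. It
returns a probability measure $\rho\ll\pi$ and a subspace $W$ with
$\dim W\le d$. Under \eqref{eq:promise}, with probability at least $1-p$,
\[
 A\preceq\E_\rho U+\tau I\quad\text{on }W^\perp.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:major}.
\end{proof}

\subsection{Geometry of the unresolved part}

We return to a prior on candidate Hessians $B$. When $U$ is a function of $B$, we
regard $\rho$ as a reweighting of the law of $B$.

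One use of Proposition~\ref{prop:major} controls the error on
$W^\perp\times W^\perp$. The cross block $W^\perp\times W$ remains, and products
with it are still expensive. This block has low rank, however, and a second use
of the proposition locates its range.

\begin{lemma}[Reduction in spectral norm]\label{lem:add}
Let $\|A\|\le1/2$, $0<\tau\le1/2$, $K\ge1$, and
$\pi\{\|B-A\|\le\tau\}\ge e^{-K}$. For every $d>0$, one can use
$\Ot(\tau^{-18}(1+K/d))$ products to find a symmetric matrix $\widehat B$ and a
subspace $E$ with $\dim E\le d$ such that, with probability at least $1-p$,
\[
 \|(A-\widehat B)x\|\le3\tau\|x\|\qquad\text{for all }x\perp E.
\]
\end{lemma}

\begin{proof}
Call $B$ good if $\|B-A\|\le\tau$. Replace every candidate of norm greater than
$1$ by $0$; good candidates are unaffected. Both calls below use the dimension
parameter $d_1=\tau^2d/19$ and failure probability $p/2$.

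\emph{Step 1: the diagonal block.}
Apply Proposition~\ref{prop:major}, with tolerance $\tau/4$, to
\[
 \tfrac14\bigl(2I+A\oplus(-A)\bigr)
 \qquad\text{and}\qquad
 U=\tfrac14\bigl((2+\tau)I+B\oplus(-B)\bigr).
\]
Both matrices lie between $0$ and $I$, and the second dominates the first when
$B$ is good. Let $\widehat B=\E_\rho B$ and $D=A-\widehat B$. Let $W_1$ be the
sum of the two coordinate projections of the returned subspace, so
$\dim W_1\le2d_1$, and let $P$ project onto $W_1$. Testing the conclusion on
$(x,0)$ and $(0,x)$ for $x\perp W_1$ gives
\begin{equation}\label{eq:diag}
 \|(I-P)D(I-P)\|\le2\tau.
\end{equation}

\emph{Step 2: the cross block.}
Put $Z_B=2(B-\widehat B)P(B-\widehat B)$. Then $0\preceq Z_B\preceq8I$ and
$\tr Z_B\le16d_1$. For good $B$,
\[
 \|PDx\|^2\le2\|P(B-\widehat B)x\|^2+2\tau^2\|x\|^2,
\]
that is, $DPD\preceq Z_B+2\tau^2I$. Apply Proposition~\ref{prop:major} to
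$DPD/10$ and $U=(Z_B+2\tau^2I)/10$, with tolerance $\tau^2/10$. Each product
costs two products with $A$. We obtain a mean $Z$ of the matrices $Z_B$ and a
subspace $W_2$, with $\dim W_2\le d_1$, such that
$DPD\preceq Z+3\tau^2I$ on $W_2^\perp$.

\emph{Step 3: the new subspace.}
Let $W_3$ be spanned by the eigenvectors of $Z$ with eigenvalue above $\tau^2$,
and set $E=W_1+W_2+W_3$. Then $\dim E\le3d_1+16d_1/\tau^2\le d$. For a unit
vector $x\perp E$, Step~2 gives $\|PDx\|\le2\tau$, and \eqref{eq:diag} gives
$\|(I-P)Dx\|\le2\tau$. Thus $\|Dx\|\le\sqrt8\,\tau$.
\end{proof}

A preconditioner may differ from the Hessian by a large constant factor, so it
need not be close in the sense of Lemma~\ref{lem:add}. The following version
covers that case.

\begin{lemma}[Reduction in the semidefinite order]\label{lem:rel}
Let $\gamma,\kappa,K\ge1$, $\gamma^{-1}I\preceq A\preceq I$, and
$\pi\{B\preceq A\preceq\kappa B\}\ge e^{-K}$. For every $d>0$, one can use
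$\Ot((\gamma\kappa)^C(1+K/d))$ products to find $M\succeq0$ and a subspace $E$
with $\dim E\le d$ such that, with probability at least $1-p$,
\[
 M\preceq A^{-1}\preceq17\kappa^2(M+A_E^+).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:rel}.
\end{proof}

\subsection{The PSC-TR algorithm}

For a number of levels $L$, define the dimension schedule
\begin{equation}\label{eq:schedule}
 m_j=n(2n)^{-j/L},\qquad j=0,\dots,L.
\end{equation}
Then $m_0=n$, $m_L=1/2$, and $m_j/m_{j+1}\le2n^{1/L}$.

Algorithm~\ref{alg:psc} builds a Hessian model. Each pass through the levels
halves an error bound $r$. The outer loop guesses the description length, and a
power iteration checks the result. We write $P_j$ for the projector onto $E_j$
and extend operators on $E_j$ by zero. Half of the failure probability $p$ is
divided equally among the possible calls to Lemma~\ref{lem:add}.

\begin{algorithm}[ht]
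\caption{PSC}\label{alg:psc}
\begin{algorithmic}[1]
\Require Queries to $A$; prior $\pi$; $R\ge\|A\|$; resolution $\delta$;
  levels $L$; failure probability $p$.
\State Set $\tau=1/(24\sqrt L)$ and $q=\lceil C\log(n/p)\rceil$.
\For{$K=n,2n,4n,\dots$ with $K\le n^2$}
 \State $H\gets0$, \ $r\gets R$.
 \While{$r\ge12\sqrt L\,\delta$}
  \State $E_0\gets\R^n$.
  \For{$j=0,\dots,L-1$}
   \State Compress $(A-H)/(2r)$ and the candidates $(B-H)/(2r)$ to $E_j$.
   \State Apply Lemma~\ref{lem:add} with $d=m_{j+1}$ to obtain $\widehat B_j$ and
     $E_{j+1}\subseteq E_j$.
  \EndFor
  \State $H\gets H+2r\sum_{j<L}(\widehat B_j-P_{j+1}\widehat B_jP_{j+1})$,
    \ $r\gets r/2$.
 \EndWhile
 \State Draw $g\sim N(0,I)$ and compute $w$ with $\|w-(A-H)^qg\|\le\delta^q$.
 \State \textbf{if} $\|w\|^{1/q}\le25\sqrt L\,\delta$ \textbf{then return} $H$.
\EndFor
\State Fallback, also entered once $n^2$ queries have been spent: query the upper
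  triangle of $A$ to tolerance $\delta/n$ and return the resulting symmetric
  matrix.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tr} places PSC in the classical fixed-radius trust-region
scheme; see \cite{LY}. Its gradient estimate is a central difference with step
$\Delta n^{-1/4}$, which costs $2n$ values.

\begin{algorithm}[ht]
\caption{PSC-TR}\label{alg:tr}
\begin{algorithmic}[1]
\Require $x_0$; accuracy $\varepsilon$; constants $L_H$ and
  $R_0\ge\|\nabla^2f(x_0)\|$; failure probability $p$.
\State Set $\Delta=\sqrt{\varepsilon/(7L_H)}$, $L=\lceil\log_2n\rceil$, and
  $\delta=L_H\Delta/(52\sqrt L)$.
\For{$k=0,1,2,\dots$}
 \State Choose any prior $\pi_k$, possibly depending on the history.
 \State Compute $g_k$ with $\|g_k-\nabla f(x_k)\|\le L_H\Delta^2$.
 \State $H_k\gets\mathrm{PSC}\bigl(\nabla^2f(x_k),\,\pi_k,\,R_0+kL_H\Delta,\,
   \delta,\,L,\,p/((k+1)(k+2))\bigr)$.
 \State Minimize $g_k^\top s+\frac12s^\top H_ks$ over $\|s\|\le\Delta$, obtaining
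   $s_k$ and the multiplier $\nu_k$.
 \State $x_{k+1}\gets x_k+s_k$.
 \State \textbf{if} $\nu_k\le4L_H\Delta$ \textbf{then return} $x_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Model Accuracy and Evaluation Complexity}\label{sec:complexity}

All probabilities in this section refer to the random choices of the algorithm.
The objective is fixed and is not assumed to be drawn from the prior.

\subsection{Assumptions for the analysis}

\begin{assumption}[Smoothness]\label{asmp}
The function $f$ is twice differentiable and has a finite infimum $f_{\inf}$.
Its Hessian is $L_H$-Lipschitz in spectral norm, and
$\|\nabla^2f(x_0)\|\le R_0$. The bounds $L_H>0$ and $R_0>0$ are known.
\end{assumption}

\subsection{Accuracy of the completed model}

\begin{theorem}[Evaluation cost of a Hessian model]\label{thm:model}
Let $\pi$ be any prior on $\Sym^n$, and let $\|A\|\le R$, $\delta>0$, and
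$1\le L\le\lceil\log_2n\rceil$. With probability at least $1-p$,
Algorithm~\ref{alg:psc} returns a matrix $H$ satisfying
\[
 \|H-A\|\le52\sqrt L\,\delta
 \qquad\text{after}\qquad
 \Ot\bigl(n+n^{1/L}K_\pi(A,\delta)\bigr)\ \text{queries}.
\]
The hidden factor is a polynomial in $\log(n/p)$ and $\log(2+R/\delta)$. The
algorithm never makes more than $2n^2$ queries.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

The choice $L=\lceil\log_2n\rceil$ gives error $O(\delta\sqrt{\log n})$ from
$\Ot(n+K_\pi(A,\delta))$ function values. A constant $L$ gives error $O(\delta)$
with an overhead that is an arbitrarily small power of $n$.

For preconditioners the overhead is
\[
 \omega(n,\kappa):=(2\kappa)^C\exp\bigl(C\sqrt{\log n\,\log(2\kappa)}\bigr),
\]
where $C$ may be enlarged from one statement to the next. This is $n^{o(1)}$
whenever $\kappa=n^{o(1)}$.

\begin{theorem}[Evaluation cost of a preconditioner]\label{thm:precond}
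Suppose that $\mu I\preceq A\preceq RI$ and
$\pi\{B\preceq A\preceq\kappa B\}\ge e^{-K}$, where $\mu,R>0$ and $\kappa,K\ge1$
are known. One can use $\Ot(\omega(n,\kappa)(n+K)\log(2R/\mu))$ queries to find
$H$ such that, with probability at least $1-p$,
\[
 A\preceq H\preceq\omega(n,\kappa)A.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:precond}.
\end{proof}

\subsection{Global convergence and evaluation complexity}

\begin{theorem}[Nonconvex objectives]\label{thm:tr}
Under Assumption~\ref{asmp}, the following holds with probability at least
$1-p$, for every choice of priors. Algorithm~\ref{alg:tr} stops after
\[
 T\le1+56\sqrt{L_H}\,(f(x_0)-f_{\inf})\,\varepsilon^{-3/2}
\]
iterations at a point $x$ with $\|\nabla f(x)\|\le\varepsilon$ and
$\nabla^2f(x)\succeq-3\sqrt{L_H\varepsilon}\,I$. The number of function
evaluations is
\[
 \Ot\Bigl(nT+\sum_{k<T}\min\bigl\{n^2,\,K_{\pi_k}(\nabla^2f(x_k),\delta)\bigr\}\Bigr).
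\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

If the average description length is $\Ot(n)$, the total is
$\Ot(n\varepsilon^{-3/2})$, as though Hessians were free. For uninformative
priors, the bound of \cite{ABSZ} is better.

\begin{theorem}[Convex objectives with an unknown preconditioner]\label{thm:convex}
Let Assumption~\ref{asmp} hold with $\nabla^2f(x_0)\succeq\mu I$, and suppose that
\[
 \pi\bigl\{B:\ B\preceq\nabla^2f(x)\preceq\kappa B\ \text{ for all }x\bigr\}
 \ge e^{-K},
\]
where $\mu>0$ and $\kappa,K\ge1$ are known. There is a derivative-free method
that, with probability at least $1-p$, reaches $f(x)-f_{\inf}\le\varepsilon$
within
\[
 \Ot\Bigl(\omega(n,\kappa)\Bigl[(n+K)\log\frac{2R_0}\mu
 +n\log\Bigl(2+\frac{f(x_0)-f_{\inf}}\varepsilon\Bigr)\Bigr]\Bigr)
\]
function evaluations. The constant $L_H$ affects only the difference steps.
\end{theorem}

\begin{proof}
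See Appendix~\ref{app:opt}.
\end{proof}

\section{Lower Bounds and Examples}\label{sec:lower}

\subsection{Every stable procedure defines a prior}

Consider any randomized procedure that evaluates $x\mapsto\frac12x^\top Ax$
exactly and returns a matrix $H$. Fix $\alpha\ge1$ and $0<\delta\le R$. We say
that the procedure \emph{handles $B$ with $N$ evaluations} if, for every $A$ with
$\|A-B\|\le\delta$, it has probability at least $2/3$ of stopping within $N$
evaluations with $\|H-A\|\le\alpha\delta$. Requiring success on a neighborhood
is what we mean by stability. Without it, one generic real value identifies any
member of a finite family.

\begin{theorem}[Converse]\label{thm:converse}
For every such procedure there is a prior $\pi$ with the following property. If
$\|B\|\le R$ and the procedure handles $B$ with $N\ge1$ evaluations, then
\[
 K_\pi\bigl(B,2(\alpha+1)\delta\bigr)\le CN\log(2nR/\delta).
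\]
Moreover, any set of such matrices $B$ with pairwise distances greater than
$2(\alpha+1)\delta$ has at most $4(1+16n^2R^2/\delta^2)^N$ elements.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Theorem~\ref{thm:model}, PSC with this prior and resolution $(2\alpha+3)\delta$
recovers every $A$ within $\delta$ of such a $B$. It uses $\Ot(n+N)$ values and
has error $O(\alpha\delta\sqrt{\log n})$. An unrestricted linear term already
costs $n$ values. Thus, whatever structure a stable model-building method
exploits, a prior exploits it equally well, up to logarithmic factors in cost
and accuracy. This converse concerns model construction. Particular families
can be minimized without learning their Hessians.

\subsection{The geometry must depend on the values}

Poisedness conditions, including MAP-poisedness for a given precision matrix
\cite{BUP}, involve only the locations of the sample points. A set chosen in
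this way cannot attain Theorem~\ref{thm:model}, under any completion rule.

\begin{theorem}[Sample sets fixed in advance]\label{thm:nonadaptive}
For $n\ge8$ there is a family of at most $2^n$ matrices with the following
property. Any procedure that chooses its sample points before seeing any value,
and handles every member of the family with $N$ evaluations, has
$N\ge cn^2/\alpha^2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On this family, PSC attains $\alpha=O(\sqrt{\log n})$ with $\Ot(n)$ values.

\subsection{Examples of priors}

\paragraph{Gaussian priors.}
Let $\pi$ have mean $H^\pi$ and precision $\Omega$, as in \cite{BUP}. Shifting the
Gaussian density and applying Jensen's inequality on the symmetric ball gives
\[
 K_\pi(A,\delta)\le\tfrac12\|A-H^\pi\|_\Omega^2+K_\pi(H^\pi,\delta).
\]
The error of the prior mean in the precision norm thus enters the evaluation
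count, and no bound on it is needed for convergence.

\paragraph{Approximately structured Hessians.}
Suppose that $A$ is within $\delta/2$ of a sum of an $s$-sparse matrix, a matrix
of rank $r$, and a Toeplitz matrix, each symmetric and of norm at most $R$.
Listing the sparsity patterns and rounding the parameters gives a prior with
$K=\Ot(s+nr+n)$. The remainder may be dense and otherwise arbitrary.

\paragraph{Fast preconditioners.}
Suppose that $B\preceq\nabla^2f\preceq\kappa B$ everywhere, and that $B$ or
$B^{-1}$ can be applied by some unknown program of $s\ge n$ instructions
$x_i\gets ax_j+bx_k$ with $w$-bit floating-point coefficients. Sparse
factorizations, fast transforms and linear multigrid cycles have this form.
There are $\exp(O(s(w+\log s)))$ such programs, so one uniform prior covers them
all. If $\kappa$, $w$ and the logarithmic factors in Theorem~\ref{thm:convex} are
$n^{o(1)}$, then $f$ can be minimized with $s^{1+o(1)}$ evaluations. The number of
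function values is then almost the number of operations needed to apply the
unknown preconditioner once.

\section{Conclusion}

The cost of a quadratic model is, up to logarithmic factors, the dimension plus
the description length of its Hessian in spectral norm. This holds for every
prior, provided that the posterior also directs the sampling. A similar bound
holds for learning a preconditioner.

We do not know whether the factor $\sqrt{\log n}$ in the accuracy can be removed
at polylogarithmic cost, or whether $\omega(n,\kappa)$ can be replaced by a
polynomial in $\kappa$ and $\log n$. The hidden powers of logarithms are large.
Practical versions for tractable priors, and versions for noisy evaluations,
remain to be developed.

\appendix
\section*{Technical Appendices}

\section{Proof of Proposition~\ref{prop:major}}\label{app:major}

Write $D_s=A-\bar U_s-J_s$, $Z_s=\tr e^{X_s}$, and $Y_s=e^{X_s}/Z_s$. By
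Lemma~\ref{lem:stein} and \eqref{eq:param},
\[
 \|D_s\|\le2/\lambda,\qquad \|X_s\|\le2\eta S/\lambda\le5\ell/\lambda^2.
\]
Call a quantity \emph{negligible} if it is at most $e^{-c\ell}$ times a fixed
polynomial in $\ell$, $m$, $1/\tau$ and $1+K/d$. Both $S$ and $t$ are bounded by
such polynomials. A large $C_1$ makes each negligible quantity below smaller
than $p\lambda^2/(100S)$.

\emph{Step 1: the number of products.}
A product with $X_s$ takes one product with $A$. A Taylor polynomial of degree
$O(\ell/\lambda^2)$, evaluated with sufficiently accurate products, computes
$e^{X_s/2}g$ with error at most
\begin{equation}\label{eq:taylor}
 e^{-4\ell/\lambda^2}\|g\|\le e^{-\ell}\sqrt{Z_s}\,\|g\|.
\end{equation}
Here we used $Z_s\ge e^{-\|X_s\|}$. The total number of products is
\[
 S(t+\lceil\ell\rceil)\,O(\ell/\lambda^2)=O\bigl(\tau^{-8}\ell^3(1+K/d)\bigr).
\]

\emph{Step 2: the law of the samples.}
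Condition on the rounds before $s$. By \eqref{eq:bern}, the exact value of
$\widehat Z_s/Z_s$ lies in $[2/3,3/2]$, and all vectors used for it satisfy
$\|g\|^2\le m\ell$, except with negligible probability. By \eqref{eq:taylor}, the
computed value then satisfies $a:=Z_s/\widehat Z_s\in[1/2,2]$. (If the computed
value is zero, the algorithm sets $y=0$.)

Condition also on a value $\widehat Z_s$ with $a\in[1/2,2]$. With exact
exponentials, the $y_i$ would be independent $N(0,Y)$ vectors, where
\[
 Y=aY_s+\lambda^2I/m,\qquad \tr Y\le3.
\]
Draw each $w_i$ after the products have been computed. Given these products,
the exact and computed $y_i$ are Gaussian with the same covariance
$\lambda^2I/m$. By \eqref{eq:taylor}, their means differ by at most
$\sqrt2e^{-\ell}\|g_i\|$. The total variation distance between the two laws of $y$
is therefore at most $\sqrt2\,tme^{-\ell}/\lambda$, which is negligible.

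\emph{Step 3: one round.}
For the exact law, Lemma~\ref{lem:stein} gives
$\E\ip Y{D_s}\le3\lambda+2\lambda$. Also
$|\ip{\lambda^2I/m}{D_s}|\le2\lambda$. Since $a\ge1/2$, it follows that
$\E\ip{Y_s}{D_s}\le14\lambda$. The variable $\ip{Y_s}{D_s}$ lies in
$[-2/\lambda,2/\lambda]$, so for the computed law
\begin{equation}\label{eq:round}
 \E\ip{Y_s}{D_s}\le15\lambda.
\end{equation}
By \eqref{eq:bern} and Step~2, we also have $\|y\|^2/t\le\ell$ except with
negligible probability. In that case
\begin{equation}\label{eq:trace}
 \tr J_s\le\beta\ell\le\lambda d.
\end{equation}

\emph{Step 4: all rounds.}
By the Azuma--Hoeffding inequality, the average of $\ip{Y_s}{D_s}$ exceeds the
average of its conditional means by more than $\lambda$ with probability at most
$e^{-S\lambda^4/8}\le e^{-\ell}$. Combine this with \eqref{eq:round} and a union
bound. With probability at least $1-p$, inequality \eqref{eq:trace} holds for
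every $s$, and $S^{-1}\sum_s\ip{Y_s}{D_s}\le16\lambda$.

Since $\eta\|D_s\|\le1$ and $\eta\|D_s\|^2\le\lambda$, we have
$e^{\eta D_s}\preceq I+\eta D_s+\eta\lambda I$. The Golden--Thompson inequality
gives
\[
 \log Z_{s+1}\le\log Z_s+\eta\ip{Y_s}{D_s}+\eta\lambda.
\]
Sum over $s$, and use $Z_1=m$ and $\lambda_{\max}(X_{S+1})\le\log Z_{S+1}$. This
yields
\[
 \lambda_{\max}(A-\E_\rho U-\bar J)\le17\lambda+\frac{\log m}{\eta S}\le18\lambda.
\]
By \eqref{eq:trace}, $\tr\bar J\le\lambda d$, so $\bar J\preceq\lambda I$ on
$W^\perp$. Since $19\lambda\le\tau$, the proposition follows. \qed

\section{Proof of Lemma~\ref{lem:rel}}\label{app:rel}

Call $B$ good if $B\preceq A\preceq\kappa B$. Good candidates satisfy
$(\gamma\kappa)^{-1}I\preceq B\preceq I$. Replace every candidate that violates
these bounds by $I$. Both calls below use the dimension parameter
$d_1=d/(17\gamma\kappa)$ and failure probability $p/2$.

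\emph{Step 1: a preconditioner on a large subspace.}
Apply Proposition~\ref{prop:major} to $(A/\kappa)\oplus(I-A)$ and
$U=B\oplus(I-B)$, with tolerance $\tau=1/(\gamma\kappa)$. As in
Lemma~\ref{lem:add}, this gives $\widehat B=\E_\rho B$ and a subspace $V$ of
codimension at most $2d_1$ on which
\[
 A/\kappa\preceq\widehat B+\tau I\preceq2\widehat B,\qquad
 \widehat B\preceq A+\tau I\preceq2A.
\]
Set $M=(2\kappa\widehat B)_V^+$. By \eqref{eq:plus},
\begin{equation}\label{eq:M}
 M\preceq A_V^+\preceq4\kappa M,\qquad \|M\|\le\gamma/2.
\end{equation}
In particular, $M\preceq A^{-1}$.

\emph{Step 2: the missing part of the inverse.}
Let $Z_B=B^{-1}-B_V^+$. This matrix has rank at most $2d_1$ and satisfies
$0\preceq Z_B\preceq\gamma\kappa I$. For good $B$, \eqref{eq:M} gives
\[
 A^{-1}\preceq B^{-1}=B_V^++Z_B\preceq\kappa A_V^++Z_B\preceq4\kappa^2M+Z_B.
\]
The last matrix has norm at most $3\gamma\kappa^2$ for every candidate. The
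polynomial $G=\sum_{0\le i<\lceil2\gamma\rceil}(I-A)^i$ satisfies
$\frac34A^{-1}\preceq G\preceq A^{-1}$, and a product with $G$ costs $O(\gamma)$
products with $A$.

Apply Proposition~\ref{prop:major} to $G$ and $4\kappa^2M+Z_B$, both divided by
$3\gamma\kappa^2$, with tolerance $1/(24\gamma\kappa^2)$. We obtain a mean $Z$ of
the matrices $Z_B$ and a subspace $W$, with $\dim W\le d_1$, such that
\[
 G\preceq4\kappa^2M+Z+\tfrac18I\quad\text{on }W^\perp.
\]
Let $E$ be spanned by $W$ and the eigenvectors of $Z$ with eigenvalue above $1/8$.
Since $\tr Z\le2\gamma\kappa d_1$, we have $\dim E\le17\gamma\kappa d_1=d$. Using
$I\preceq A^{-1}$, we conclude that
\begin{equation}\label{eq:offE}
 A^{-1}\preceq8\kappa^2M\quad\text{on }E^\perp.
\end{equation}

\emph{Step 3: a stable splitting.}
For any $x$, put $x_1=AA_E^+x$ and $x_2=x-x_1$. Then $x_2\perp E$,
$x_1^\top A^{-1}x_2=0$, and $x_1^\top A^{-1}x_1=x^\top A_E^+x$. By
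\eqref{eq:offE} and $M\preceq A^{-1}$,
\begin{align*}
 x^\top A^{-1}x
 &\le x^\top A_E^+x+8\kappa^2x_2^\top Mx_2\\
 &\le x^\top A_E^+x+16\kappa^2\bigl(x^\top Mx+x_1^\top Mx_1\bigr)
 \le17\kappa^2x^\top(M+A_E^+)x.
\end{align*}
Both inverse tolerances and the ratio $d/d_1$ are polynomial in $\gamma\kappa$,
which gives the stated cost. \qed

\section{Proofs of the Complexity Results}

\subsection{Proof of Theorem~\ref{thm:model}}\label{app:model}

\emph{Step 1: one pass halves the error.}
Suppose that $K\ge K_\pi(A,\delta)$, $\|A-H\|\le r$, and $r\ge12\sqrt L\,\delta$.
Then $A'=(A-H)/(2r)$ has norm at most $1/2$, and the rescaled prior gives mass at
least $e^{-K}$ to the ball of radius $\delta/(2r)\le\tau$ around $A'$.
Compression preserves both properties, so Lemma~\ref{lem:add} applies at every
level. Assume that these calls succeed.

Put $Q_j=P_j-P_{j+1}$ and $D_j=P_jA'P_j-\widehat B_j$, so that
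$\|D_jQ_j\|\le3\tau$. Since $\dim E_L\le1/2$, we have $P_L=0$. Telescoping gives
\[
 A'-\sum_{j<L}(\widehat B_j-P_{j+1}\widehat B_jP_{j+1})
 =\sum_{j<L}(D_j-P_{j+1}D_jP_{j+1})
 =\sum_{j<L}D_jQ_j+\sum_{j<L}Q_jD_jP_{j+1}.
\]
The projectors $Q_j$ are mutually orthogonal. Hence
\[
 \Bigl\|\sum_jD_jQ_jx\Bigr\|\le3\tau\sum_j\|Q_jx\|\le3\tau\sqrt L\,\|x\|.
\]
The transpose of the second sum obeys the same bound. The total is at most
$6\tau\sqrt L=1/4$, so the updated $H$ has error at most $r/2$. By induction, the
while loop ends with $\|A-H\|\le12\sqrt L\,\delta$.

\emph{Step 2: the test.}
Let $u$ be a unit eigenvector of $A-H$ whose eigenvalue has the largest absolute
value. Except with probability $2^{-q}+n4^{-q}$, we have $|u^\top g|\ge2^{-q}$ and
$\|g\|\le2^q$. Then
\[
 \tfrac12\|A-H\|-\delta\le\|w\|^{1/q}\le2\|A-H\|+\delta.
\]
By the choice of $q$, this holds for all guesses with probability at least
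$1-p/2$. The matrix obtained in Step~1 then passes the test, and every matrix
that passes has error at most $52\sqrt L\,\delta$. The fallback has error at most
$\delta$.

\emph{Step 3: the cost.}
Whether or not the guess $K$ is correct, level $j$ uses
\[
 m_j\cdot\Ot\bigl(\tau^{-18}(1+K/m_{j+1})\bigr)=\Ot(n+n^{1/L}K)
\]
queries, by \eqref{eq:schedule} and $L=O(\log n)$. Each guess involves
$O(\log(2+R/\delta))$ passes. The guesses double, and the algorithm stops no later
than the first one with $K\ge K_\pi(A,\delta)$. If there is no such guess, then
$K_\pi(A,\delta)>n^2/2$ and the cap of $2n^2$ queries gives the bound. Entering
the fallback early at most doubles the number of queries already made. \qed

\subsection{Proof of Theorem~\ref{thm:precond}}\label{app:precond}

Let $L=\lceil\sqrt{\log n/\log(2\kappa)}\,\rceil$ and $\Gamma=L(17\kappa^2)^L$.

\emph{Step 1: a moderately conditioned matrix.}
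Suppose first that $(2\Gamma)^{-1}I\preceq A\preceq I$. Starting with $E_0=\R^n$,
apply Lemma~\ref{lem:rel} to the compressions to $E_j$, with $\gamma=2\Gamma$ and
$d=m_{j+1}$ from \eqref{eq:schedule}. We obtain $M_j$ and $E_{j+1}\subseteq E_j$
such that $E_L=\{0\}$ and
\[
 M_j\preceq A_{E_j}^+\preceq17\kappa^2(M_j+A_{E_{j+1}}^+).
\]
Since $A_{E_j}^+\preceq A^{-1}$, iteration gives
\[
 L^{-1}\sum_jM_j\preceq A^{-1}\preceq(17\kappa^2)^L\sum_jM_j.
\]
Thus $H=L(\sum_jM_j)^{-1}$ satisfies $A\preceq H\preceq\Gamma A$. The cost is
$\Ot(\Gamma^C(n+n^{1/L}K))$ queries.

\emph{Step 2: removing a diagonal shift.}
For general $A$, let $A_i=A+2^{-i}RI$ and shift the candidates by the same
amount. This preserves the inequalities $B\preceq A\preceq\kappa B$. The matrix
$H_0=2RI$ satisfies $A_0\preceq H_0\preceq\Gamma A_0$.

If $A_{i-1}\preceq H_{i-1}\preceq\Gamma A_{i-1}$, then
$A_i\preceq H_{i-1}\preceq2\Gamma A_i$. Step~1 therefore applies to
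$H_{i-1}^{-1/2}A_iH_{i-1}^{-1/2}$, with the candidates transformed in the same
way. Transforming back gives $A_i\preceq H_i\preceq\Gamma A_i$. For
$i=\lceil\log_2(R/\mu)\rceil$, we have $A\preceq A_i\preceq2A$, so
$A\preceq H_i\preceq2\Gamma A$. Divide $p$ equally among all calls.

Finally, $\Gamma\le(2\kappa)^{6L}$. Both $L\log(2\kappa)$ and $(\log n)/L$ are at
most $\sqrt{\log n\log(2\kappa)}+\log(2\kappa)$. Hence $\Gamma^Cn^{1/L}$ and
$2\Gamma$ are bounded by $\omega(n,\kappa)$. \qed

\subsection{Proofs of Theorems~\ref{thm:tr} and~\ref{thm:convex}}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:tr}]
Every step has length at most $\Delta$, so $\|\nabla^2f(x_k)\|\le R_0+kL_H\Delta$.
Apply Theorem~\ref{thm:model} conditionally on the history. The failure
probabilities sum to $p$, so we may assume that all calls meet their cost bounds
and that $\|H_k-\nabla^2f(x_k)\|\le L_H\Delta$. The subproblem solution satisfies
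\[
 (H_k+\nu_kI)s_k=-g_k,\qquad H_k+\nu_kI\succeq0,\qquad
 \nu_k\ge0,\qquad \nu_k(\Delta-\|s_k\|)=0.
\]
If $\nu_k>4L_H\Delta$, then $\|s_k\|=\Delta$ and the model decreases by at least
$\nu_k\Delta^2/2\ge2L_H\Delta^3$. The gradient error, Hessian error and Taylor
remainder total at most $(1+\frac12+\frac16)L_H\Delta^3$. Thus $f$ decreases by at
least $L_H\Delta^3/3$. The bound on $T$ follows from $3\cdot7^{3/2}<56$.

If $\nu_k\le4L_H\Delta$, then
\[
 \|\nabla f(x_{k+1})\|\le\|g_k+H_ks_k\|+\tfrac52L_H\Delta^2
 \le\tfrac{13}2L_H\Delta^2\le\varepsilon.
\]
Also $\nabla^2f(x_{k+1})\succeq H_k-2L_H\Delta I\succeq-6L_H\Delta I$, and
$6L_H\Delta\le3\sqrt{L_H\varepsilon}$. Summing the costs, with $n^{1/L}\le2$,
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Apply Theorem~\ref{thm:precond} to $A=\nabla^2f(x_0)$, and put $G=\kappa H$ and
$\theta=1/(\kappa^2\omega(n,\kappa))$. The hypothesis implies
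$A/\kappa\preceq\nabla^2f(x)\preceq\kappa A$. Hence
$\theta G\preceq\nabla^2f(x)\preceq G$ for all $x$.

Iterate $x^+=x-G^{-1}g$, where $g$ is a central-difference estimate with
$\|g-\nabla f(x)\|_{G^{-1}}^2\le\theta\varepsilon$. Each step costs $2n$ values.
Smoothness and strong convexity in the $G$-norm give
\begin{align*}
 f(x^+)-f_{\inf}
 &\le f(x)-f_{\inf}-\tfrac12\|\nabla f(x)\|_{G^{-1}}^2
   +\tfrac12\|g-\nabla f(x)\|_{G^{-1}}^2\\
 &\le(1-\theta)(f(x)-f_{\inf})+\theta\varepsilon/2.
\end{align*}
Therefore $O(\theta^{-1}\log(2+(f(x_0)-f_{\inf})/\varepsilon))$ steps suffice.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Both proofs use the same experiment. Draw $B$ from a finite set of matrices that
the procedure handles with $N$ evaluations. Run the procedure, stopped after $N$
evaluations, on
\[
 A=B+\sigma G,\qquad \sigma=\delta/(4\sqrt n),
\]
where $G$ is an independent standard Gaussian vector of
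$(\Sym^n,\ip\cdot\cdot)$. The standard bound
$\Pr\{\|G\|>\sqrt{2n}+u\}\le2e^{-u^2/2}$ gives
$\Pr\{\|\sigma G\|>\delta\}<1/6$. Hence $\|H-B\|\le(\alpha+1)\delta$ with
probability at least $1/2$. If every ball of radius $(\alpha+1)\delta$ has
probability at most $\zeta$ under the law of $B$, Fano's inequality bounds the
mutual information from below:
\begin{equation}\label{eq:fano}
 \mathcal I(B;H)\ge\tfrac12\log(1/\zeta)-\log2.
\end{equation}

Condition on the random seed of the procedure. Each value is a linear
measurement $\frac12\ip A{xx^\top}$. After Gram--Schmidt orthogonalization and
removal of redundant measurements, the $i$th observation is
\begin{equation}\label{eq:channel}
 \ip B{M_i}+\sigma\xi_i,\qquad \|M_i\|_F=1.
\end{equation}
Here $M_i$ is determined by the earlier observations, and $\xi_i$ is standard
Gaussian given $B$ and those observations. By the capacity formula for the
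Gaussian channel, \eqref{eq:channel} adds at most $\frac12\log(1+v/\sigma^2)$ to
the mutual information whenever the conditional variance of $\ip B{M_i}$ is at
most $v$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $B$ be uniform on a separated set $\mathcal N$ as in the statement. This set
is bounded, hence finite. We may take $\zeta=1/|\mathcal N|$ and $v=nR^2$. Then
\eqref{eq:fano} gives
\[
 |\mathcal N|\le4(1+16n^2R^2/\delta^2)^N.
\]
For each $N\ge1$, let $\pi^{(N)}$ be uniform on a maximal such set, or a point mass
at $0$ if there are no such matrices. Put $\pi=\sum_{N\ge1}2^{-N}\pi^{(N)}$. By
maximality, every $B$ of norm at most $R$ that is handled with $N$ evaluations
lies within $2(\alpha+1)\delta$ of an atom of $\pi^{(N)}$. This atom has
$\pi$-mass at least $2^{-N-2}(1+16n^2R^2/\delta^2)^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Let $B=\theta uu^\top$, where $\theta=4(\alpha+1)\delta$ and $u$ is uniform on
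$\{\pm n^{-1/2}\}^n$. If two such matrices lie in one ball of radius $\theta/4$,
then $\|uu^\top-u'u'^\top\|\le1/2$, so $|u^\top u'|\ge\sqrt3/2$. By Hoeffding's
inequality, \eqref{eq:fano} holds with $\zeta=2e^{-3n/8}$.

Given the seed, the matrices $M_i$ are now fixed and the noises $\xi_i$ are
independent. The mutual information is therefore at most the sum of the
informations in the individual observations. Moreover,
\[
 \operatorname{Var}\ip B{M_i}
 =\frac{2\theta^2}{n^2}\sum_{a\ne b}(M_i)_{ab}^2\le\frac{2\theta^2}{n^2}.
\]
It follows that
\[
 \frac{3n}{16}-\frac32\log2\le\frac{N\theta^2}{n^2\sigma^2}
 =\frac{256(\alpha+1)^2N}{n}.
\]
For $n\ge8$, this gives $N\ge cn^2/\alpha^2$.
\end{proof}

\end{document}
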